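# The Exact Exponent of Negative Transfer in Collective Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Collective matrix factorization (CMF) improves the recovery of a matrix when other matrices share its latent factor, and can damage it when they do not. We determine how much of this damage, called *negative transfer*, is necessary.

For noisy matrix completion, we characterize the largest gain over independent Bayesian factorization that is compatible with a given bound on worst-case negative transfer. The characterization holds for every sharing model. In the shared-factor model it is all or nothing. If $I$ is the mutual information between the two samples, a tolerance of $e^{-I+o(n)}$ allows asymptotically the whole gain of CMF, while a tolerance of $e^{-I-o(n)}$ allows none of it. For two $n\times n$ matrices with $N$ observations each and $s$ common factors, the necessary and sufficient negative transfer is $(n/N)^{(1+o(1))sn/2}$, when $N=n^a$ with $1<a<2$.

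## 1 INTRODUCTION

CMF factorizes several matrices jointly, on the premise that their factors are fully or partly shared [12, 16]. Lan, Wang and Huan [13] asked what theory can say about the loss suffered when this premise fails. They showed that an estimator forced to return one subspace for all matrices has a non-vanishing bias, and suggested that negative transfer is an intrinsic difficulty of learning. They left open the detailed comparison with independent matrix factorization (IMF), and the case of different ranks and partly overlapping subspaces.

An estimator need not return one subspace, and later methods adapt to the amount of sharing [5, 6, 9, 15, 18]. Their guarantees hold up to constant or logarithmic factors, or up to an additive tuning remainder. Limits of adaptation have likewise been studied at the level of rates [4, 10]. However, for two equally well observed matrices the whole gain of CMF is typically a constant factor, so rates cannot weigh gain against harm. *If an estimator is to gain from sharing, how much must it lose somewhere else?*

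Questions of this form go back to Hodges and Lehmann [11], who minimized Bayes risk under a cap on maximum risk; see also [1, 7]. Our cap is the entire risk function of an admissible estimator, so no Stein-type domination is possible. To our knowledge, the order of the unavoidable excess risk has not been determined for any matrix model.

We first give a formula for the optimal trade-off, in terms of the information density between the two samples. Its main ingredient is a general reduction: a pooling rule that is rarely triggered by unrelated *random* matrices can be converted into one that is almost harmless for *every* matrix. We then evaluate the formula for partly shared factors. For full sharing, the necessary negative transfer is $(n/N)^{(1+o(1))d/2}$, where $d=k(n-k)$ is the dimension of the Grassmannian studied in [13].

Section two fixes notation. Section three presents the general bound and section four its refinement for shared factors. Proofs and remarks are in section five, and section six concludes.

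## 2 PRELIMINARIES

We study the recovery of one matrix, the *target*. All other data form the *source*. For several matrices, the results apply to each in turn.

**Matrix Notations.** Let $\mathbb M$ be the set of $n\times p$ matrices with entries in $[-1,1]$. Write $M(x)$ for the entry at location $x$, and
$$\langle M,M'\rangle=\frac1{np}\sum_xM(x)M'(x),\qquad \|M\|^2=\langle M,M\rangle .$$
The unnormalized Euclidean or Frobenius norm is $|\cdot|$. For an orthogonal projector $P$, the complementary projector is $P^\perp$.

**Sampling Model.** A *sample of rate $N$* from $M$ consists of a Poisson$(N)$ number of independent pairs $(x_t,y_t)$. Here $x_t$ is a uniform location and $y_t=M(x_t)+\sigma z_t$, with $z_t$ standard normal and $\sigma>0$. The target data $Y$ is such a sample, with $N\ge4$.

**Prior.** Let $\pi$ be a prior on $\mathbb M$ under which every entry of $M$ is a $K$-Lipschitz function of a latent vector $\xi$, where $K\ge1$. The vector $\xi$ is standard normal or uniform on a cube $[-1,1]^m$, of any finite dimension. Put $\ell=\log(KNnp)$. Unless stated otherwise, constants $c,C>0$ depend only on $\sigma$.

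**Sharing Model.** The source data $W$ takes values in any standard Borel space and is independent of $Y$ given $M$. A *sharing model* is any joint law of $(M,W)$ with $M\sim\pi$. Expectations without subscript refer to this law.

**Estimators.** The Bayesian IMF and CMF estimators are
$$\hat M_0=\mathbb E[M\mid Y],\qquad \hat M_1=\mathbb E[M\mid Y,W].$$
Put
$$r=\mathbb E\|\hat M_0-M\|^2,\qquad \Delta=\|\hat M_1-\hat M_0\|,\qquad \Gamma=\mathbb E\Delta^2 .$$
Then $\Gamma\le r\le1$. We use a Bayes baseline because it is admissible. Against an inadmissible baseline, harm could be hidden behind improvements that need no source.

**Gain and Negative Transfer.** Let $R(\hat M;M,w)=\mathbb E_M\|\hat M(Y,w)-M\|^2$ be the risk at a fixed matrix and a fixed value of the source. Define
$$\mathrm{Gain}(\hat M)=r-\mathbb E\|\hat M-M\|^2,\qquad \mathrm{NT}(\hat M)=\sup_{M\in\mathbb M,\;w}\big[R(\hat M;M,w)-R(\hat M_0;M,w)\big].$$
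The supremum includes matrices of every rank and arbitrary source data. The largest possible gain is $\Gamma$, attained by $\hat M_1$. Our subject is the trade-off
$$\mathfrak G(L)=\sup\{\mathrm{Gain}(\hat M):\mathrm{NT}(\hat M)\le e^{-L}\}.$$
Randomization is allowed, and can be removed by averaging because the loss is convex.

**Information Density.** Let $p(\mathbf y\mid\mathbf x)$ be the density of the observed values given their locations when $M\sim\pi$. Let $p(\mathbf y\mid\mathbf x,w)$ be this density given also $W=w$. Put
$$\iota=\log\frac{p(\mathbf y\mid\mathbf x,W)}{p(\mathbf y\mid\mathbf x)},\qquad I=\mathbb E\,\iota=I(Y;W),\qquad \Phi(L)=\mathbb E\big[\Delta^2\,\mathbf 1\{\iota>L\}\big].$$
As functions of the data, $\hat M_0,\hat M_1$ and $\iota$ do not depend on $N$.

**Standard Tools.** A product of standard normal laws and uniform laws on $[-1,1]$ satisfies the Poincaré inequality $\operatorname{Var}F\le\mathbb E|\nabla F|^2$. A Poisson process $\Pi$ with intensity $\lambda$ satisfies the Mecke formula and the Poisson Poincaré inequality [14]:
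$$\mathbb E\sum_{\omega\in\Pi}g(\omega,\Pi)=\int\mathbb E\,g(\omega,\Pi+\delta_\omega)\,\lambda(d\omega),\qquad \operatorname{Var}F(\Pi)\le\int\mathbb E\big[F(\Pi+\delta_\omega)-F(\Pi)\big]^2\lambda(d\omega).$$

## 3 A PRIMARY BOUND

**Theorem 1.** *For every sharing model, every $L>0$ and every $\varepsilon\in(0,1)$,*
$$\Phi(L)-\varepsilon r-\frac{C\ell^{3/2}}{\varepsilon^2\sqrt N}\;\le\;\mathfrak G(L)\;\le\;\Phi(L-\log N)+\frac2{\sqrt N}.\tag{1}$$

Thus a tolerance $e^{-L}$ buys the part of the CMF gain that is earned on data with information density above $L$. The two sides of (1) match up to a factor $N$ in the tolerance, however small the tolerance is.

The additive errors can be made $o(r)$ whenever $Nr^2\gg\ell^3$. In low-rank completion with $r\gtrsim n/N$, this covers $N\ll n^2/\log^3n$. The proof does not use the matrix structure, so it applies equally to bounded regression on any finite, uniformly sampled design.

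The upper bound is a change of measure, in the spirit of the constrained risk inequality [3] and of information-spectrum converses [19]. It uses only the *average* harm when $M$ and $W$ are drawn independently. It therefore remains valid if negative transfer is measured only over pairs of matrices from the model. The main content of the theorem is the lower bound, which shows that controlling the worst case costs essentially no more than controlling this average.

### 3.1 A BOUND FOR ANY POOLING RULE

Let $0<h\le N/2$. Split $Y$ at random into a training sample $Y^{\rm tr}$ of rate $N-h$ and a validation sample of rate $h$. These are independent given $M$. A pooling rule consists of a correction $V(Y^{\rm tr},w)$ with entries in $[-2,2]$, and a test $T(Y^{\rm tr},w)\in\{0,1\}$ that decides whether to apply it.

**Proposition 2.** *Let $\eta\in(0,1)$. Suppose $\int T(\mathbf x,\mathbf y,w)\,p(\mathbf y\mid\mathbf x)\,d\mathbf y\le\eta$ for all training locations $\mathbf x$ and all $w$. Then there is an estimator $\bar M$ such that, for all $M\in\mathbb M$ and all $w$,*
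$$R(\bar M;M,w)\le\min\Big\{R(\hat M_0;M,w)+\eta,\;\;R(\hat M_0+TV;M,w)+\frac{C\ell}h\Big\}.\tag{2}$$

The correction may come from any CMF algorithm. The difficulty is that the test may fire with high probability at a particular $M$, although it rarely fires on average. Validation reduces the resulting harm to a polynomially small multiple of $\Pr_M\{T=1\}$, which can still be far larger than $\eta$. The following lemma cancels this remainder and replaces it by a multiple of its average.

**Lemma 3.** *Let $y=\theta+\sigma z\in\mathbb R^j$, with $z$ standard normal. Fix a prior on $\theta\in[-1,1]^j$, with posterior mean $\hat\theta(y)$ and marginal law $\mu$ of $y$. Suppose $\operatorname{Var}_\mu\varphi\le\Lambda\int|\nabla\varphi|^2d\mu$ for all Lipschitz $\varphi$. Let $f:\mathbb R^j\to[0,1]$ satisfy $\int f\,d\mu\le\eta$, where $\eta>0$. Then there is $u:\mathbb R^j\to\mathbb R^j$ such that, for every $\theta\in[-1,1]^j$, we have $\mathbb E_\theta|u|^2<\infty$ and*
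$$\mathbb E_\theta\big[\sigma^{-2}u\cdot(\theta-\hat\theta)-|u|^2\big]\ge\frac{\mathbb E_\theta f-3\eta}{4\Lambda}.\tag{3}$$

The left side is proportional to the risk saved by adding $2\sigma^2u$ to $\hat\theta$. Improving an estimator by the logarithmic gradient of a superharmonic function is the method of Brown [2] and Stein [17]. For a proper prior, exact improvement is impossible. The lemma allows a defect proportional to $\eta$, and obtains the required function from the classical link between positive quadratic forms and positive solutions of elliptic equations.

## 4 A FINER BOUND

We now specify the sharing model, state four lemmas, and derive the threshold.

**Shared-Factor Model.** Fix ranks $k,k'$ and an overlap $1\le s\le\min(k,k')$. Let
$$D=[D_0,D_1],\quad D'=[D_0,D_2],\qquad M=DA/k,\quad M'=D'A'/k' .$$
The blocks $D_0,D_1,D_2$ have $n$ rows and $s,\,k-s,\,k'-s$ columns. The loadings $A,A'$ are $k\times p$ and $k'\times p'$. All their entries are independent and uniform on $[-1,1]$, and together they form $\xi$. We may take $K=2$.

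The source $W$ is a sample of rate $N'$ from $M'$. Primes, as in $\hat M_0',r',\Gamma'$, denote quantities with target and source exchanged. Fix $\gamma\in(0,1)$ and assume
$$p\asymp p'\asymp n,\qquad n\le N,N'\le n^{2-\gamma}.$$
For this model, $n$ is sufficiently large, and constants may also depend on $k,k',\gamma$ and the bounds on the aspect ratios.

**Recovery Error.** The first lemma fixes the scale of the problem.

**Lemma 4.** *We have $r\ge cn/N$ and $\mathbb E\|\hat M_0-M\|^4\le C(n\log n/N)^2$.*

**Mutual Information.** The next two lemmas locate the information density.

**Lemma 5.** $\displaystyle I=\frac{sn}2\log\frac{\min(N,N')}n+O(n\log\log n)$.

**Lemma 6.** $\operatorname{Var}\iota\le C(N+N')\log n$.

**Size of the Gain.** The last lemma shows that the gain at stake is substantial.

**Lemma 7.** *Suppose $N\ge n\log^3n$. Suppose also that either $(k',p')=(k,p)$ and $N'\ge N$, or $N'\ge N\log^2n$. Then $\Gamma\ge cn/N$.*

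### 4.1 THE THRESHOLD

Define the price of a fraction $t$ of the gain by
$$\eta^*(t)=\inf\{\mathrm{NT}(\hat M):\mathrm{Gain}(\hat M)\ge t\Gamma\}.$$

**Theorem 8.** *In the shared-factor model,*
$$\begin{aligned}\mathfrak G(L)&\ge\Gamma-n^{-\gamma/7}r&&\text{if }0<L\le I-n^{1-\gamma/4},\\ \mathfrak G(L)&\le n^{-\gamma/7}r&&\text{if }L\ge I+n^{1-\gamma/4}.\end{aligned}\tag{4}$$
*Under the conditions of Lemma 7, for every fixed $t\in(0,1)$,*
$$\log\eta^*(t)=-I+O(n^{1-\gamma/4})=-\frac{sn}2\log\frac Nn+O(n\log\log n).\tag{5}$$

The parameters play the following roles.

- $t$: it does not appear in the exponent. One percent of the gain and ninety-nine percent of it have the same price, up to a factor $e^{o(n)}$.

- $s$: the leading term depends on the overlap and not on the two ranks. Sharing more factors makes transfer cheaper, because unrelated matrices are less likely to imitate it.

- $N$: more observations make transfer safer. If $N/n$ is at least a fixed power of $n$ and $s=k$, the price is $(n/N)^{(1+o(1))d/2}$ with $d=k(n-k)$. Negative transfer is unavoidable, but it need not have the constant size found in [13] for single-subspace estimators.

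- $N'$: the leading term in Lemma 5 stops growing at $N'=N$. The target sample limits how well the relevance of the source can be checked.

## 5 PROOFS AND REMARKS

### Proof of Lemma 3

The measure $\mu$ has a smooth positive density. Let $H$ be the completion of the Lipschitz functions in the norm $(\int\varphi^2+|\nabla\varphi|^2\,d\mu)^{1/2}$. All integrals below are against $\mu$. Put $\kappa=1/(4\Lambda)$ and
$$\mathfrak a(\varphi,\psi)=\int\nabla\varphi\cdot\nabla\psi+\kappa\int(3\eta-f)\varphi\psi .$$
Splitting $\varphi$ into its mean and its centered part gives
$$\int f\varphi^2\le2\operatorname{Var}_\mu\varphi+2\eta\Big(\int\varphi\Big)^2\le2\Lambda\int|\nabla\varphi|^2+2\eta\int\varphi^2 .$$
Hence
$$\mathfrak a(\varphi,\varphi)\ge\tfrac12\int|\nabla\varphi|^2+\kappa\eta\int\varphi^2,\tag{6}$$
so $\mathfrak a$ is an equivalent inner product on $H$.

By the Riesz theorem, there is $\chi\in H$ with $\mathfrak a(\chi,\psi)=\kappa\int f\psi$ for all $\psi\in H$. Taking $\psi=\chi^-=\max(-\chi,0)$ gives $-\mathfrak a(\chi^-,\chi^-)\ge0$, so $\chi\ge0$. Set $\varphi=1+\chi$. Then
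$$\mathfrak a(\varphi,\psi)=3\kappa\eta\int\psi\ge0\qquad\text{for all }0\le\psi\in H.\tag{7}$$
Define $u=\nabla\varphi/\varphi$. Since $\varphi\ge1$, we have $u\in L^2(\mu)$.

Fix $\theta$, and let $q$ be the density of $\mathcal N(\theta,\sigma^2\mathrm{Id})$ with respect to $\mu$. Differentiating the mixture density gives $\nabla\log q=(\theta-\hat\theta)/\sigma^2$, which is bounded. Thus $q$ grows at most exponentially. Since $\mu$ has Gaussian tails, $q$ and $\nabla q$ lie in $L^2(\mu)$.

For $b>0$, the function $q_b=\min(q,b)$ is bounded and Lipschitz, so $q_b/\varphi\in H$. Using it in (7),
$$\int u\cdot\nabla q_b-\int|u|^2q_b\ge\kappa\int(f-3\eta)q_b .$$
Let $b\to\infty$. The first and last integrals converge by dominated convergence. The middle one converges monotonically, and its limit is therefore finite. The limiting inequality is (3). □

### Proof of Proposition 2

Fix $M$ and $w$, and omit them from $R$. We may set $T=0$ when the training sample has more than $2N$ points. By Chebyshev's inequality, this changes $R(\hat M_0+TV)$ by at most $16/N$. Put
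$$J=3N,\qquad\Lambda=JK^2+\sigma^2+\sigma^4,\qquad\rho=\frac{\sigma^4}{J\Lambda np},\qquad\beta=\frac\rho{8N}.$$
Then $3\rho\le1$ and $\log(2/\beta)\le C\ell$.

*Step 1: a small gain wherever the test fires.* Condition on the split and on all locations $x_1,\dots,x_j$, and suppose $1\le j\le J$. Let $\theta=(M(x_t))_{t\le j}$. Under $\pi$, its posterior mean is $\hat\theta=(\hat M_0(x_t))_{t\le j}$.

The map $(\xi,z)\mapsto\theta+\sigma z$ is $\sqrt{jK^2+\sigma^2}$-Lipschitz. So the marginal law of the observed values satisfies the Poincaré inequality with constant $\Lambda$. Apply Lemma 3 with $f=T$, and define the matrix
$$G(x)=\frac{2\sigma^2}J\sum_{t:\,x_t=x}u_t .$$
Measurability in $w$ is checked in Remark 9. By Cauchy–Schwarz, $|G|^2\le4\sigma^4|u|^2/J$. Therefore
$$\|\hat M_0+G-M\|^2-\|\hat M_0-M\|^2\le-\frac{4\sigma^4}{Jnp}\big[\sigma^{-2}u\cdot(\theta-\hat\theta)-|u|^2\big].$$

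Set $G=0$ if $j>J$ or $j=0$. In the latter case $T=0$, because $\eta<1$. Given $T=1$, the validation sample has at most $N$ points with probability at least $1/2$, and then $j\le J$. Averaging (3) over locations yields
$$R(\hat M_0+G)\le R(\hat M_0)-\frac\rho2\Pr\nolimits_M\{T=1\}+3\rho\eta.\tag{8}$$

*Step 2: a validated correction.* Put $a=\sqrt{\log(2/\beta)/h}$, $b=\max(\|V\|,a)$ and $U=V/b$. Then $\|U\|\le1$, and $a|U(x)|\le2$ for every $x$. Let $S=h^{-1}\sum y_tU(x_t)$, summed over the validation sample.

Condition on $Y^{\rm tr}$, and write $X=yU(x)$ for one observation. The compound Poisson formula gives
$$\log\mathbb E_M\,e^{\pm ah(S-\langle M,U\rangle)}=h\,\mathbb E_M[e^{\pm aX}-1\mp aX]\le ha^2\,\mathbb E_M[X^2e^{2|y|}]\le C_1ha^2 .$$
With $\tau=(C_1+1)a$, the event $|S-\langle M,U\rangle|\le\tau$ thus fails with conditional probability at most $2e^{-ha^2}=\beta$.

Define
$$t=\langle M-\hat M_0,U\rangle,\qquad\hat t=S-\langle\hat M_0,U\rangle,\qquad\bar t=\operatorname{sign}(\hat t)(|\hat t|-\tau)_+ .$$
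Although $\hat M_0$ uses the validation sample, it cancels from $\hat t-t$. On the event above, $\bar t$ lies between $0$ and $t$, and $|t-\bar t|\le2\tau$. So adding $\bar tU$ to $\hat M_0$ lowers the loss by at least
$$2\bar tt-\bar t^2=t^2-(t-\bar t)^2\ge\max(0,\,t^2-4\tau^2).$$
By comparison, adding $V$ lowers it by $2bt-\|V\|^2\le t^2+a^2$.

Let $\tilde M$ be $\hat M_0+T\bar tU$ with entries clipped to $[-1,1]$. Clipping does not increase the loss, and bounds it by $4$. Hence
$$R(\tilde M)\le R(\hat M_0)+4\beta\Pr\nolimits_M\{T=1\},\qquad R(\tilde M)\le R(\hat M_0+TV)+5\tau^2+4\beta.\tag{9}$$

*Step 3: cancellation.* Define
$$\bar M=(1-1/N)\tilde M+(\hat M_0+G)/N .$$
Since $4\beta=\rho/(2N)$, convexity together with (8) and (9) gives $R(\bar M)\le R(\hat M_0)+\eta$. Also $R(\hat M_0+G)\le5$, so $R(\bar M)\le R(\tilde M)+5/N$. As $\tau^2\le C\ell/h$, the second bound in (2) follows from (9). □

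### Proof of Theorem 1

*Upper bound.* Suppose $\mathrm{NT}(\hat M)\le e^{-L}$. Let $\mathbb E_\otimes$ refer to the law under which $W$ keeps its marginal but is independent of $(M,Y)$. Under this law the posterior mean is $\hat M_0$, so
$$\mathbb E_\otimes\|\hat M-\hat M_0\|^2=\mathbb E_\otimes\|\hat M-M\|^2-r\le e^{-L}.$$
Put $L'=L-\log N$. The true law of $(Y,W)$ has density $e^\iota$ with respect to the product law. Thus
$$\mathbb E\big[\|\hat M-\hat M_0\|^2\mathbf 1\{\iota\le L'\}\big]\le1/N .$$
By orthogonality, $\mathrm{Gain}(\hat M)=\mathbb E[\Delta^2-\|\hat M-\hat M_1\|^2]$. The integrand is at most $\Delta^2$, and also at most $2\Delta\|\hat M-\hat M_0\|$. Use the first bound on $\{\iota>L'\}$ and the second elsewhere. Cauchy–Schwarz gives $\mathrm{Gain}(\hat M)\le\Phi(L')+2\sqrt{\Gamma/N}$.

*Lower bound.* Apply Proposition 2 with
$$V=\hat M_1(Y^{\rm tr},W)-\hat M_0(Y^{\rm tr}),\qquad T=\mathbf 1\{\iota(Y^{\rm tr},W)>L\}.$$
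Where $T=1$ we have $p(\mathbf y\mid\mathbf x)\le e^{-L}p(\mathbf y\mid\mathbf x,w)$, so the hypothesis holds with $\eta=e^{-L}$. Hence $\mathrm{NT}(\bar M)\le e^{-L}$.

Let $r_-$ and $\Phi_-$ denote $r$ and $\Phi$ at rate $N-h$. The properties of conditional expectation give
$$\mathbb E[M-\hat M_0(Y^{\rm tr})\mid Y^{\rm tr},W]=V,\qquad\mathbb E\|V\|^2\le r_-,\qquad\mathbb E\|\hat M_0(Y)-\hat M_0(Y^{\rm tr})\|^2=r_--r .$$
Consequently,
$$\mathrm{Gain}(\hat M_0+TV)=\mathbb E\,T\big[2\langle M-\hat M_0(Y),V\rangle-\|V\|^2\big]\ge\Phi_-(L)-2\sqrt{r_-(r_--r)} .$$

Take $h=\zeta\sqrt{N/\log N}$ with $\zeta\in(0,1]$. Given the number of target observations, the law of the data does not depend on the rate. Remark 10 therefore gives
$$|\Phi_-(L)-\Phi(L)|+|r_--r|\le C\zeta r+CN^{-2}.$$
Together with (2),
$$\mathrm{Gain}(\bar M)\ge\Phi(L)-C\sqrt\zeta\,r-\frac{C\ell^{3/2}}{\zeta\sqrt N}.$$
Choosing $\zeta=c\varepsilon^2$ proves the theorem. □

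### Proof of Lemma 4

Condition on all locations and on all latent variables except $D_{i1}$. If row $i$ has $N_i$ observations, the Gaussian channel bound shows that they carry at most $\frac12\log(1+N_i/\sigma^2)$ nats about $D_{i1}$. The normal law maximizes entropy at a given variance, so every estimator of $D_{i1}$ has mean squared error at least $c/(1+N_i/\sigma^2)$. The coefficient of $D_{i1}$ in $M(i,j)$ is $A_{1j}/k$. Since $\mathbb EN_i=N/n\ge1$, Jensen's inequality gives $r\ge cn/N$.

The upper bound is a prior-mass argument, as in [8]. Let $p_M$ be the likelihood of $Y$ and $\bar p=\int p_M\,d\pi$. Let $\tilde M$ be an independent posterior draw given $Y$.

The latent vectors within sup-distance $n^{-10}$ of the truth have prior mass at least $e^{-Cn\log n}$. On this set the log-likelihood changes by at most $Cn^{-10}\sum_t(1+|z_t|)$. By Markov's inequality,
$$p_M(Y)\le e^{Cn\log n}\bar p(Y)$$
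except with probability $Cn^{-8}$. The same holds for $\tilde M$, since $(\tilde M,Y)$ and $(M,Y)$ have the same law.

When both inequalities hold, the joint density $p_Mp_{\tilde M}/\bar p$ of $(M,\tilde M,Y)$ is at most $e^{Cn\log n}\sqrt{p_Mp_{\tilde M}}$. Integrating over the data,
$$\int\sqrt{p_Mp_{\tilde M}}=\exp\Big(-\frac N{np}\sum_x\big(1-e^{-(M(x)-\tilde M(x))^2/8\sigma^2}\big)\Big)\le e^{-cN\|M-\tilde M\|^2}.$$
Thus $\|M-\tilde M\|^2\le C'n\log n/N$ except with probability $Cn^{-8}$. Finally, $\mathbb E\|M-\hat M_0\|^4\le\mathbb E\|M-\tilde M\|^4$ by Jensen's inequality. □

### Proof of Lemma 5

*Upper bound.* The samples are independent given $D_0$, and $D_0$ is independent of $(D_1,A)$. Given $(D_1,A)$ and the locations, each row of $D_0$ passes through its own linear Gaussian channel. Therefore
$$I\le I(Y;D_0\mid D_1,A)\le\sum_i\mathbb E\,\frac s2\log\Big(1+\frac{N_i}{\sigma^2}\Big)\le\frac{sn}2\log\Big(1+\frac N{n\sigma^2}\Big).$$
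The same bound holds with $N'$.

*Lower bound.* Let $P$ project onto the $k$ leading left singular vectors of $\hat M_0$. Let $(\tilde D,\tilde A)$ be a posterior draw of $(D',A')$ given $W$ alone, and put $\tilde M'=\tilde D\tilde A/k'$. By data processing, $I\ge I(P;\tilde D)$. Define
$$\delta(P,\tilde D)=\min\big\{n^{-1/2}|P^\perp\tilde DB|:\;B\in\mathbb R^{k'\times s},\ B^TB=\mathrm{Id}\big\}.$$
We show that $\delta$ is usually small under the joint law, and rarely small under the product law.

Put $\alpha=\|\hat M_0-M\|+\|\tilde M'-M'\|$, and work on the event $\mathcal E$ of Remark 11. By the Eckart–Young theorem, $\|P^\perp M\|\le2\alpha$, so $|P^\perp D_0|\le C\sqrt n\,\alpha$.

By the same remark, $D_0=M'Z$ with $|Z|\le C/\sqrt{p'}$. Then $B_0=\tilde AZ/k'$ satisfies $|\tilde DB_0-D_0|\le C\sqrt n\,\alpha$. If $\alpha$ is below a small constant, the least singular value of $\tilde DB_0$ is at least $\sqrt n/4$. That of $B_0$ is then at least $c$, because $|\tilde D|\le\sqrt{k'n}$. Orthonormalizing $B_0$ gives $\delta\le C\alpha$. For larger $\alpha$ this holds trivially.

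Let $\epsilon=C\log n\,\sqrt{n/\min(N,N')}$. Lemma 4 and Markov's inequality give
$$\Pr\{\delta\le\epsilon\}\ge1-1/\log n.\tag{10}$$
We may assume $\epsilon<1$, since otherwise the claimed lower bound follows from $I\ge0$.

Now fix $P$ and $B$, and let $\tilde D$ have its marginal law, which is uniform on a cube. By Cauchy–Binet, some $s\times s$ minor of $B$ has absolute value at least $c$. So the independent rows of $\tilde DB$ have densities bounded by $C$. The set
$$\{X\in\mathbb R^{n\times s}:|P^\perp X|\le2\epsilon\sqrt n,\ |PX|\le\sqrt{k'n}\}$$
has volume at most $(C\epsilon)^{s(n-k)}(C\sqrt n)^{sk}$. Take a union bound over an $(\epsilon/\sqrt{k'})$-net of matrices $B$, of size at most $(C/\epsilon)^{k's}$. Since $\epsilon\ge1/n$,
$$\Pr\nolimits_\otimes\{\delta\le\epsilon\}\le e^{Cn}\epsilon^{sn}.\tag{11}$$

Data processing for the event $\{\delta\le\epsilon\}$, with (10) and (11), yields
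$$I\ge\Big(1-\frac1{\log n}\Big)\Big(sn\log\frac1\epsilon-Cn\Big)-\log2\ge sn\log\frac1\epsilon-C'n .$$
Substituting $\epsilon$ proves the lemma. □

### Proof of Lemma 6

Consider any one of the data sets $Y$, $W$ and $(Y,W)$. For a location $x$ in the matrices concerned, let $m_x(\xi)$ be its entry and $\lambda_x$ its sampling intensity. The pairs $(x_t,z_t)$ form a Poisson process independent of $\xi$. Define
$$F=\log\int\exp\sum_t\Big[\frac{z_t\,(m_{x_t}(\xi')-m_{x_t}(\xi))}\sigma-\frac{(m_{x_t}(\xi')-m_{x_t}(\xi))^2}{2\sigma^2}\Big]d\xi',$$
where $d\xi'$ is the uniform probability on the cube. Then $\iota=F_{(Y,W)}-F_Y-F_W$, so it suffices to bound each $\operatorname{Var}F$.

Adding a point $(x,z)$ changes $F$ by at most $C(1+|z|)$. The Poisson Poincaré inequality gives $\operatorname{Var}(F\mid\xi)\le C(N+N')$.

Next differentiate $\bar F(\xi)=\mathbb E[F\mid\xi]$. The terms linear in $z_t$ have mean zero, and the Mecke formula gives
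$$\partial_i\bar F=\sigma^{-2}\sum_x\lambda_x\,\partial_im_x\;\mathbb E[\hat m_x^+-m_x\mid\xi].$$
Here $\hat m_x^+$ is the posterior mean of $m_x$ after one extra observation at $x$.

We have $|\partial_im_x|\le1$. The locations affected by one coordinate of $\xi$ have total intensity at most $C(N+N')/n$, and each location is affected by at most $C$ coordinates. By Cauchy–Schwarz,
$$\mathbb E|\nabla\bar F|^2\le\frac{C(N+N')}n\sum_x\lambda_x\,\mathbb E(\hat m_x^+-m_x)^2\le\frac{C(N+N')}n\,(Nr+N'r').$$
The last step holds because extra data do not increase Bayes risk. By Lemma 4, $Nr+N'r'\le Cn\log n$. The Poincaré inequality on the cube gives $\operatorname{Var}\bar F\le C(N+N')\log n$. Adding the two variance bounds proves the lemma. □

### Proof of Lemma 7

We show that the two collective estimates agree on a shared direction to second order, whereas the two independent estimates cannot.

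Let $g$ be the first column of $D_0$, and let $Q$ project onto the column space of $[D_0,D_1,D_2]$. Put $b=kA^T(AA^T)^{-1}e_1$ if the least singular value of $A$ is at least $\sqrt p/2$, and $b=0$ otherwise. Define $b'$ in the same way from $A'$. On $\mathcal E$ we have $Mb=M'b'=g$. Always $|Bb|\le C\sqrt n\,\|B\|$ for an $n\times p$ matrix $B$, and similarly for $b'$.

*Step 1: agreement.* Stars denote an independent posterior draw of $\xi$ given $(Y,W)$. Put
$$\alpha=\|M^*-M\|+\|M'^*-M'\|,\qquad v=M^*b-M'^*b'.$$
By the triangle inequality through $\hat M_0,\hat M_0'$, Lemma 4 and $N'\ge N$, we have $\mathbb E\alpha^4\le C(n\log n/N)^2$.

Work on $\mathcal E\cap\mathcal E^*$. There $|v|\le C\sqrt n\,\alpha$. Also $v=[D_0^*,D_1^*,D_2^*]\,a$ for some vector $a$, so $|a|\le C\alpha$. Since $Q^\perp M=0$ and $Q^\perp M'=0$, Remark 11 gives $|Q^\perp[D_0^*,D_1^*,D_2^*]|\le C\sqrt n\,\alpha$. Thus $|Q^\perp v|\le C\sqrt n\,\alpha^2$. Off this event, $|v|\le C\sqrt n$.

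Averaging over the posterior draw and using Jensen's inequality,
$$\mathbb E|Q^\perp(\hat M_1b-\hat M_1'b')|^2\le Cn\,(n\log n/N)^2 .$$
Let $X=\hat M_0b-\mathbb E[\hat M_0b\mid\xi]$. The estimates $\hat M_0$ and $\hat M_0'$ are independent given $\xi$, so
$$\mathbb E|Q^\perp X|^2\le\mathbb E|Q^\perp(\hat M_0b-\hat M_0'b')|^2\le Cn\big[\Gamma+\Gamma'+(n\log n/N)^2\big].\tag{12}$$

*Step 2: fluctuation.* We use a Cramér–Rao argument. Define $S\in\mathbb R^n$ by
$$S_i=\tfrac12(1-g_i^2)\,\partial_{g_i}\log p_M(Y).$$
Given $\xi$, the $S_i$ are independent and centered, with variances at most $CN/n$. Hence $\mathbb E|S|^2\le CN$ and $\mathbb E|QS|^2\le CN/n$.

The vector $b$ does not depend on $g$. The score identity and integration by parts on $[-1,1]$ give
$$\mathbb E\,X\cdot S=\sum_i\mathbb E\Big[\tfrac12(1-g_i^2)\,\partial_{g_i}\mathbb E[(\hat M_0b)_i\mid\xi]\Big]=\mathbb E\,g\cdot\hat M_0b=\frac n3-o(n),$$
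where the last step uses $r\to0$. Moreover $\mathbb E|X|^2\le Cnr$, so $|\mathbb E\,X\cdot QS|\le C\sqrt{Nr}=o(n)$. Therefore $\mathbb E\,(Q^\perp X)\cdot S\ge n/4$, and Cauchy–Schwarz gives $\mathbb E|Q^\perp X|^2\ge cn^2/N$.

Comparing with (12) and using $N\ge n\log^3n$, we obtain $\Gamma+\Gamma'\ge cn/N$. If $N'\ge N\log^2n$, then $\Gamma'\le r'=o(n/N)$, and the lemma follows. If $(k',p',N')=(k,p,N)$, then $\Gamma=\Gamma'$. Increasing $N'$ cannot decrease $\Gamma$, which covers the remaining case. □

### Proof of Theorem 8

Since $\hat M_1-\hat M_0=\mathbb E[M-\hat M_0\mid Y,W]$, Lemma 4 gives $(\mathbb E\Delta^4)^{1/2}\le Cr\log n$. By Lemma 6, Chebyshev's inequality and Cauchy–Schwarz,
$$\mathbb E\big[\Delta^2\,\mathbf 1\{|\iota-I|\ge n^{1-\gamma/4}/2\}\big]\le Cr\,n^{-\gamma/4}\log^{3/2}n .$$
This bounds $\Gamma-\Phi(L)$ in the first case of (4), and $\Phi(L-\log N)$ in the second.

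By Lemma 4, $N^{-1/2}\le Cn^{-\gamma/2}r$. With $\varepsilon=n^{-\gamma/6}$, the additive errors in (1) are at most $Cr\,n^{-\gamma/6}\log^{3/2}n$. This proves (4).

Under the conditions of Lemma 7, $\Gamma\ge cr/\log n$, so $n^{-\gamma/7}r=o(\Gamma)$. Then (4) gives
$$e^{-I-n^{1-\gamma/4}}\le\eta^*(t)\le4e^{-I+n^{1-\gamma/4}}.$$
If $I\le n^{1-\gamma/4}$, the upper bound comes from $\mathrm{NT}(\hat M_1)\le4$ instead. Lemma 5 completes the proof of (5). □

### 5.1 REMARKS

**Remark 9.** *The field $u$ used in Proposition 2 can be chosen jointly measurable in the data and $w$.*

*Proof.* Let $f,f'$ satisfy the hypotheses of Lemma 3, and indicate dependence on them by subscripts. Then
$$\mathfrak a_f(\chi_f-\chi_{f'},\psi)=\kappa\int(f-f')(1+\chi_{f'})\psi .$$
By (6) and dominated convergence, $f\mapsto\chi_f$ is continuous from $L^2(\mu)$ to $H$ on this class. So $w\mapsto(\chi,\nabla\chi)$ is a Borel map into an $L^2$ space, and has a jointly measurable version. Only finitely many splits and location patterns have $j\le J$. □

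**Remark 10.** *Let $h=\zeta\sqrt{N/\log N}$ with $\zeta\in(0,1]$, and let $Z,Z_-$ be Poisson with means $N,N-h$. For any $g:\mathbb N\to[0,4]$,*
$$|\mathbb Eg(Z_-)-\mathbb Eg(Z)|\le C\zeta\,\mathbb Eg(Z)+CN^{-2}.$$

*Proof.* By Chernoff bounds, both laws give mass at most $CN^{-2}$ to $\{|j-N|>C_1\sqrt{N\log N}\}$, for a suitable $C_1$. Elsewhere their log-likelihood ratio is
$$h+j\log(1-h/N)=h(N-j)/N+O(jh^2/N^2)=O(\zeta).\qquad\square$$

**Remark 11.** *Let $\mathcal E$ be the event that $[D_0,D_1,D_2]/\sqrt n$, $A/\sqrt p$ and $A'/\sqrt{p'}$ have least singular values at least $1/2$. Then $\Pr(\mathcal E^c)\le Ce^{-cn}$. On $\mathcal E$ we have $D=MZ$ with $|Z|\le C/\sqrt p$, and so $|P^\perp D|\le C\sqrt n\,\|P^\perp M\|$ for every projector $P$. The same holds for $D',M'$.*

*Proof.* The three normalized Gram matrices have fixed size and mean $\mathrm{Id}/3$. Apply Hoeffding's inequality to their entries, and take $Z=kA^T(AA^T)^{-1}$. □

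## 6 CONCLUSION AND DISCUSSION

We characterized the trade-off between the gain of CMF and its worst-case negative transfer. With shared factors, the price of any fixed fraction of the gain is $e^{-I+o(n)}$, where $I$ is the mutual information between the samples. Negative transfer is therefore unavoidable, but it can be made exponentially small in the dimension of the shared structure while asymptotically the whole gain is kept.

The results have several limits. They are information-theoretic: the estimator uses posterior means and the solution of a high-dimensional elliptic equation, and we do not claim an efficient implementation. The proofs use Gaussian noise and a Poisson number of observations, and Theorem 8 concerns fixed ranks and sparsely observed matrices. Finally, our loss is the matrix recovery error. Whether the same exponent holds for the subspace loss of [13] remains open.
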